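\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\hfill\rule{0.5em}{0.5em}\medskip}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\FF}{\mathit{FF}}

\begin{document}

\title{Open-end bin packing: short proofs via truncated sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the open-end bin packing problem Max-OEBP, the items of a bin other than its largest one must have total size below $1$. For item sizes in $(0,\beta]$ and every $0<\beta\leq 1$, Epstein determined the asymptotic approximation ratio of First Fit, as well as the price of clustering when every cluster requires at least two bins. We give short, self-contained proofs of both theorems. In each upper bound, the weight of an item is its size truncated at a constant. For First Fit, this replaces an amortized calculation, performed separately for two parities, with a pigeonhole argument, and it reduces the additive constant from $3$ to $\frac32$. The two lower bounds are obtained from a single construction.
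\end{abstract}

\section{Introduction}

This paper concerns \emph{Max-OEBP}, one of the open-end bin packing problems. An input is a list of items with rational sizes in $(0,\beta]$, where $0<\beta\leq 1$ is a fixed parameter. The \emph{load} of a set of items is its total size. The set is \emph{valid} if its load without a largest item is strictly below $1$, and otherwise it is \emph{invalid}. The task is to partition the input into as few valid sets, called bins, as possible. The algorithm First Fit (FF) scans the list and places each item into the earliest bin that stays valid with it, opening a new bin when there is none.

Epstein \cite{E22} proved two tight results that describe the dependence of this problem on $\beta$, one for FF and one for the price of clustering. Our purpose is to give simpler proofs of both, for all values of $\beta$.

\medskip
\noindent{\bf Measures.}
We write $\OPT(I)$ for the minimum number of bins for an input $I$, and $\FF(I)$ for the number used by FF. The \emph{asymptotic approximation ratio} of FF is the infimum of the numbers $R$ for which $\FF(I)-R\cdot \OPT(I)$ is bounded from above over all inputs. For an \emph{absolute} ratio, the difference must be non-positive.

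\medskip
\noindent{\bf Bin packing with clustering.}
In this model the input comes with a partition into clusters $I_1,\ldots,I_\ell$, and each cluster is packed into bins of its own. As in \cite{E22}, we always assume that $\OPT(I_j)\geq 2$ for every $j$. The \emph{price of clustering} (PoC) is the worst-case ratio of $\sum_j \OPT(I_j)$ to $\OPT(I)$. It can be measured absolutely or asymptotically, and the two values will coincide.

\medskip
\noindent{\bf Literature review.}
The analysis of FF for classic bin packing, including the case of bounded item sizes, goes back to Johnson et al.\ \cite{JDUGG}, as does the use of weight functions. Open-end problems in which the excluded item is the last one of the bin are studied in \cite{LDY,YL,BEL}. The PoC was introduced by Azar et al.\ \cite{AESV} for classic bin packing, and its bounds were improved in \cite{E19}.

The results proved here are Theorems 5 and 15 of \cite{E22} (numbering and comparisons refer to the arXiv version), and we know of no other proofs of them. For FF, the proof in \cite{E22} uses a weight function with two different positive slopes. It bounds the weight of each bin in terms of the small items of a later bin, and adds up these bounds in a telescoping sum. The remaining terms are handled by polynomial identities, once for odd and once for even values of $\lceil 1/\beta\rceil$. For the PoC, it uses a weight function with three pieces, applies FF to every cluster, and treats $\beta=1$ separately.

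Several of our ingredients come from \cite{E22}. Sizes truncated at $\frac12$ or at $1/\lceil 1/\beta\rceil$ serve there as weights for algorithms with sorting, for batched packing, and for the PoC with $\beta=1$. We also keep the classification of bins by their numbers of large items, and the idea of testing a small item of a later bin against an earlier bin. Our lower bound inputs are essentially Epstein's, presented in a common form. Showing that FF creates at most one deficient bin of a given kind is a classical technique \cite{JDUGG}, and the observation that two bins of an optimal solution cannot be merged is folklore. What is new is that plain truncation, at the right threshold, suffices for both tight bounds, and that with these weights FF can be analyzed without amortization.

\medskip
\noindent{\bf Notation.}
Throughout the paper $t=\lceil 1/\beta\rceil-1$, so that
\[
t\beta<1\leq (t+1)\beta .
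\]
The case $\beta=1$ is the case $t=0$. Given a weight function, $W$ is the total weight of the input. Note that a subset of a valid set is valid.

In the lower bounds we may assume that $\beta$ is rational. Indeed, an irrational $\beta$ can be approached from below by rational numbers with the same $t$, and our bounds are continuous in $\beta$ for fixed $t$.

\medskip
\noindent{\bf Structure of the paper and results.}
Section \ref{sec:opt} contains two simple facts on optimal solutions. In Section \ref{sec:ff} we prove that the asymptotic approximation ratio of FF is
\[
R_1(\beta)=1+\beta-\frac{(t+1)\beta-1}{\lfloor (t+2)^2/4\rfloor}=
\begin{cases}
1+\dfrac{4+t^2\beta}{(t+2)^2} & \text{if $t$ is even,}\\[3mm]
1+\dfrac{4+(t^2-1)\beta}{(t+1)(t+3)} & \text{if $t$ is odd.}
\end{cases}
\]
In Section \ref{sec:poc} we prove that the PoC, for clusters that require at least two bins, is
\[
R_2(\beta)=2+2\max\Bigl\{\frac1{t+2},\ \frac{t\beta}{t+1}\Bigr\}.
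\]
These are the functions of \cite{E22}, and in particular $R_1(1)=2$ and $R_2(1)=3$. No earlier result is used in the proofs.

\section{Optimal solutions for Max-OEBP}\label{sec:opt}

The first lemma is used for both upper bounds, and the second one for both lower bounds.

\begin{lemma}\label{lem:weight}
Let $c>0$, and give an item of size $x$ the weight $\min\{x,c\}$. Then $W\leq (1+c)\cdot \OPT(I)$.
\end{lemma}
\begin{proof}
In a valid bin, a largest item weighs at most $c$, and the other items together weigh less than $1$.
\end{proof}

\begin{lemma}\label{lem:pad}
Let $B$ consist of $k\geq1$ \emph{main} items and at most $k$ \emph{extra} items, where every extra item has size below $1$, and let $Y$ be the load of the extra items. Let $N$ be a positive integer such that all sizes in $B$ are multiples of $\frac1N$, and let
\[
V=(k-Y)N-k .
\]
Then $V$ is a non-negative integer, and the input consisting of $N$ copies of $B$ and $NV$ \emph{tiny} items of size $\frac1N$ can be packed into $kN$ bins.
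\end{lemma}
\begin{proof}
Distribute the copies of $B$ among $kN$ bins, with one main item and at most one extra item per bin. Add tiny items to each bin until its load without the main item is exactly $1-\frac1N$. All bins are valid, and the tiny items used have total size $kN(1-\frac1N)-NY=V$. This number is therefore non-negative, and it is an integer since $NY$ is.
\end{proof}

There are arbitrarily large admissible values of $N$, and a tiny item is never larger than an item of $B$.

\section{First Fit for Max-OEBP}\label{sec:ff}

Both bounds are governed by bins with $t+1$ items of at most two sizes. For $1\leq i\leq t+1$, let $m_i=t+1-i$, and define $\gamma_i$ and $c_i$ by
\begin{align}
(i-1)\beta+(m_i+1)\gamma_i&=1, \label{eq:gamma}\\
i\,c_i+m_i\gamma_i&=1. \label{eq:c}
\end{align}
Think of a bin with $i$ items of size $\beta$ and $m_i$ items of size $\gamma_i$. By (\ref{eq:gamma}), it just fails to accept another item of size $\gamma_i$. By (\ref{eq:c}), it weighs exactly $1$ if the former items weigh $c_i$ each and the latter keep their sizes. For example, for $\beta=0.4$ and $i=2$ the sizes are $0.4,0.4,0.3$, and $c_2=0.35$.

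Equation (\ref{eq:gamma}) can be written as $(m_i+1)(\beta-\gamma_i)=(t+1)\beta-1$, and equating the left-hand sides of (\ref{eq:gamma}) and (\ref{eq:c}) gives $i(\beta-c_i)=\beta-\gamma_i$. Using $t\beta<1\leq(t+1)\beta$, we obtain
\[
0<\gamma_i\leq\beta \qquad\text{and}\qquad c_i=\beta-\frac{(t+1)\beta-1}{i(t+2-i)} .
\]
Let $c=\max_i c_i$. The product $i(t+2-i)$ attains its maximum $\lfloor (t+2)^2/4\rfloor$ at $i=\lfloor t/2\rfloor+1$. Hence
\[
R_1(\beta)=1+c, \qquad\text{and}\qquad \beta\geq c\geq c_{t+1}=\frac1{t+1}.
\]

\begin{lemma}\label{lem:fflow}
FF has an asymptotic approximation ratio of at least $1+c$.
\end{lemma}
\begin{proof}
Let $i=\lfloor t/2\rfloor+1$, so that $c_i=c$ and $m_i\leq i$. Let $B$ have $i$ main items of size $\beta$ and $m_i$ extra items of size $\gamma_i$. If there are extra items, then $\gamma_i\leq\frac12$ by (\ref{eq:gamma}). Their load is $Y=1-ic$ by (\ref{eq:c}). Take the input of Lemma \ref{lem:pad}, with $k=i$, and present first the tiny items and then the copies of $B$, one copy after another.

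The tiny items fill $V$ bins of load exactly $1$, which accept no further item. By (\ref{eq:gamma}), a copy of $B$ is valid, and it becomes invalid if an item of size $\gamma_i$ or $\beta$ is added. Thus every copy is packed into a new bin of its own. We get $\FF(I)=V+N=(1+c)\,iN-i$, while $\OPT(I)\leq iN$, and $N$ can be arbitrarily large.
\end{proof}

\begin{lemma}\label{lem:ffup}
Every input satisfies $\FF(I)<(1+c)\cdot \OPT(I)+\frac32$.
\end{lemma}
\begin{proof}
Give an item of size $x$ the weight $\min\{x,c\}$. Call it \emph{large} if $x>c$, and \emph{small} otherwise. Every bin of FF except the last one has load at least $1$, since otherwise it would have accepted any later item. As $t\beta<1$, such a bin has at least $t+1$ items. Call a bin \emph{light} if it is not the last one and its weight is below $1$.

Consider a light bin with $i$ large items, whose small items have load $Y$. Its weight is $ic+Y<1$. We have $i\geq1$ since the load is at least $1$, and $i\leq t$ since $(t+1)c\geq1$. By $c\geq c_i$ and (\ref{eq:c}),
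\begin{equation}\label{eq:light}
Y<1-ic\leq m_i\gamma_i .
\end{equation}
The bin has at least $m_i\geq 1$ small items, so one of them has size below $\gamma_i$.

We claim that no two light bins have the same $i$. Otherwise, take an item of size below $\gamma_i$ from the later bin and add it to the earlier one. By (\ref{eq:light}) and (\ref{eq:gamma}), the load of the resulting set without a largest item is below
\[
(i-1)\beta+m_i\gamma_i+\gamma_i=1 .
\]
This set is valid, and so are its subsets. Thus the item fitted into the earlier bin when it arrived, contrary to the rule of FF.

Hence there are at most $t$ light bins, and together with Lemma \ref{lem:weight} this already proves the asymptotic bound. For the additive constant, note that a light bin with $i$ large items weighs at least $1-i(\beta-c)$, because its load is at least $1$. Since $c\geq\frac1{t+1}$ and $t\beta<1$, the total weight missing from the light bins is at most
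\[
\sum_{i=1}^t i\Bigl(\beta-\frac1{t+1}\Bigr)=\frac{(t+1)\,t\beta-t}{2}<\frac12 .
\]
Allowing for the last bin, $W>\FF(I)-\frac32$, and Lemma \ref{lem:weight} completes the proof.
\end{proof}

Lemmas \ref{lem:fflow} and \ref{lem:ffup} give the first theorem.

\begin{theorem}
For every $0<\beta\leq1$, the asymptotic approximation ratio of FF for Max-OEBP with item sizes in $(0,\beta]$ is exactly $R_1(\beta)$. Moreover, $\FF(I)<R_1(\beta)\cdot\OPT(I)+\frac32$ for every such input $I$.
\end{theorem}

\section{The price of clustering for Max-OEBP}\label{sec:poc}

Here sizes are truncated at
\[
d=\max\Bigl\{\frac1{t+2},\ \frac{t\beta}{t+1}\Bigr\},\qquad\text{so that}\qquad R_2(\beta)=2(1+d).
\]

\begin{lemma}\label{lem:pocup}
If every cluster requires at least two bins, then $\sum_j\OPT(I_j)\leq 2(1+d)\cdot\OPT(I)$.
\end{lemma}
\begin{proof}
Give an item of size $x$ the weight $\min\{x,d\}$. We first show that every invalid set weighs at least $1$. Suppose that it has $i$ items of size above $d$, and that its other items have load $Y$, so its weight is $id+Y$. If $i=0$ then $Y\geq1$, and if $i\geq t+2$ then $id\geq1$. For $1\leq i\leq t+1$ we have $d\geq\frac{t}{t+1}\beta\geq\frac{i-1}{i}\beta$, and therefore
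\[
id+Y\geq(i-1)\beta+Y\geq1 ,
\]
where the last inequality holds because the set is invalid.

In an optimal packing of a cluster, the union of any two bins is invalid, since otherwise they could be merged. In particular, the two lightest bins together weigh at least $1$, so the average weight of a bin is at least $\frac12$. Summing over the clusters gives $\sum_j\OPT(I_j)\leq 2W$, and Lemma \ref{lem:weight} applies.
\end{proof}

\begin{lemma}\label{lem:poclow}
The PoC is at least $2(1+d)$, even under the asymptotic measure.
\end{lemma}
\begin{proof}
If $d=\frac1{t+2}$, let $B$ consist of $k=t+2$ main items of size $\frac1{t+1}$. Otherwise $t\geq1$, and we let $B$ consist of $k=t+1$ main items of size $\beta$ and one extra item of size $1-t\beta\in(0,\beta]$. In both cases the extra items have load $Y=1-kd<1$, and $B$ is invalid, since its load without a largest item is exactly $1$.

Take the input of Lemma \ref{lem:pad}, with $N$ large enough that $V>k$. Each copy of $B$ forms a cluster. Since $V<kN$, we have $NV\geq(N+1)(V-k)$, so the tiny items can be split into $V-k$ clusters of at least $N+1$ items each. All clusters are invalid sets, so each of them requires at least two bins, and
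\[
\sum_j\OPT(I_j)\geq2(N+V-k)=2(1+d)\,kN-4k .
\]
On the other hand $\OPT(I)\leq kN$, and $N$ can be arbitrarily large.
\end{proof}

Lemmas \ref{lem:pocup} and \ref{lem:poclow} give the second theorem.

\begin{theorem}
For every $0<\beta\leq1$, the absolute and the asymptotic PoC of Max-OEBP, with item sizes in $(0,\beta]$ and with every cluster requiring at least two bins, are both exactly $R_2(\beta)$. For $\beta=1$ their value is $3$.
\end{theorem}

\section{Conclusion}

In both theorems, the truncation threshold is the largest value of $(1-Y)/k$ over a few sets with $k$ equal main items and extra load $Y$. The same number gives the lower bound once such a set is padded with tiny items. This also explains the dependence of $R_1$ on the parity of $t$, which comes only from maximizing $i(t+2-i)$ over the integers. We have not treated Min-OEBP, where the smallest item of a bin is excluded. Lemma \ref{lem:weight} holds for that problem too, but \cite{E22} determines its PoC only for certain values of $\beta$, and it would be interesting to find it for all of them.

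\begin{thebibliography}{9}

\bibitem{AESV}
Y.~Azar, Y.~Emek, R.~van Stee, and D.~Vainstein.
The price of clustering in bin-packing with applications to bin-packing with delays.
In \emph{Proc.\ SPAA 2019}, pages 1--10, 2019.

\bibitem{BEL}
J.~Balogh, L.~Epstein, and A.~Levin.
More on ordered open end bin packing.
arXiv:2010.07119, 2020.

\bibitem{E19}
L.~Epstein.
On bin packing with clustering and bin packing with delays.
arXiv:1908.06727, 2019.

\bibitem{E22}
L.~Epstein.
Open-end bin packing: new and old analysis approaches.
arXiv:2105.05923, 2021. Journal version: \emph{Discrete Applied Mathematics}, 321:220--239, 2022.

\bibitem{JDUGG}
D.~S. Johnson, A.~Demers, J.~D. Ullman, M.~R. Garey, and R.~L. Graham.
Worst-case performance bounds for simple one-dimensional packing algorithms.
\emph{SIAM Journal on Computing}, 3(4):299--325, 1974.

\bibitem{LDY}
J.~Y.-T. Leung, M.~Dror, and G.~H. Young.
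A note on an open-end bin packing problem.
\emph{Journal of Scheduling}, 4(4):201--207, 2001.

\bibitem{YL}
J.~Yang and J.~Y.-T. Leung.
The ordered open-end bin-packing problem.
\emph{Operations Research}, 51(5):759--770, 2003.

\end{thebibliography}

\end{document}
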